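\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title{How many draws does Ensemble Binary Segmentation need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ensemble Binary Segmentation runs Binary Segmentation on $M$ random sub-intervals of a series of length $T$ and combines the outputs. We find, up to constant factors, the smallest $M$ for which any way of combining them can succeed. Consider a piecewise constant mean, bounded by a large constant and observed in Gaussian noise, with jumps bounded below and spacing at least $R\log T$, where $R$ exceeds a constant. All runs use one threshold, a large multiple of $\sqrt{\log T}$, and a run on the whole series is added. If the runs report only locations, the number of draws required is of order $T/R^{5/4}$ to count the change-points and $T/R$ to locate them within $O(\log T)$. If they report their fitted step functions, it is of order $T/R^2$ for both tasks. Each lower bound holds whenever the stated order is at least a fixed positive power of $T$. The upper bounds are attained by explicit rules and need only a bound on the partial sums of the noise. In the Gaussian model we also show that counting votes is inconsistent, however fast $M$ grows, when $R\to\infty$ and the spacing is at most $T^{4/5-\gamma}$ for some $\gamma>0$.
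\end{abstract}

\section{Introduction}

Durations between trades and other irregularly spaced events are commonly described by the autoregressive conditional duration (ACD) model of \cite{ER}. Over a long record its parameters may change, sometimes in quick succession. One can look for such changes by transforming the observations so that they appear as shifts in a mean \cite{FS,K}. What remains is to segment a noisy piecewise constant signal with $T$ observations and minimum spacing $\delta$.

The classical tool is Binary Segmentation (BS) \cite{Vo,Ve}, which splits the series where a CUSUM statistic is largest and then treats both parts in the same way. It can overlook a short feature in a long series. Wild Binary Segmentation \cite{F,WYR} and the Narrowest-Over-Threshold method \cite{BCF} avoid this by scanning random intervals. Their guarantees ask for an interval with both endpoints close to each change-point, and so for about $(T/\delta)^2\log T$ draws. Seeded Binary Segmentation \cite{KBLM} uses a deterministic multiscale family instead and runs in near-linear time.

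Korkas \cite{K} proposed Ensemble Binary Segmentation (EBS), in which the whole BS recursion is run on each random interval and the estimated locations are put to a vote. He observed that a run can succeed when only \emph{one} of its endpoints is close to the change-points, and stated a consistency theorem with about $(T/\delta)\log T$ draws. The proposal raises a basic question about ensembles. Voting among consistent detectors is known to preserve consistency \cite{PMHL}, but here a typical run is inconsistent, and all runs share the same noise. How many such runs are needed, and how should they be combined?

In this work we answer both questions. The answer depends on what a run reports: its set of estimated locations, which we call its \emph{ballot}, or its fitted step function, which we call its \emph{fit}. Take Gaussian noise, a fixed minimum jump, a common threshold equal to a large multiple of $\sqrt{\log T}$, and $R=\delta/\log T$ above a large constant. With one run on the whole series added, the following numbers of random draws are necessary and sufficient, up to constants.
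\begin{center}
\begin{tabular}{lcc}
\hline
Each run reports & To count the change-points & To locate them within $O(\log T)$\\
\hline
its ballot & $T/R^{5/4}$ & $T/R$\\
its fit & $T/R^{2}$ & $T/R^{2}$\\
\hline
\end{tabular}
\end{center}
Necessity is proved for every rule that sees the intervals and the reports, provided the entry is at least a fixed positive power of $T$.

The order $T/R$ proposed in \cite{K} is therefore the right one for precise localisation from ballots. It is not achieved by counting votes: a false location can be reported by almost every run that covers it. With fits, the number of draws is smaller than that of \cite{K} by a factor $R$, and smaller than that in the guarantees of \cite{F,WYR,BCF} by a factor $T/\log T$. These are counts of complete BS runs, and we do not claim a running time below that of \cite{KBLM}.

The results rest on a precise form of Korkas's observation. A split at distance $d\ge\delta$ from the nearer end of its interval lies within $O\{(d/\delta)^4\log T\}$ of a change-point, whatever the signal does elsewhere. The reliability of a vote is thus governed by its distance from an endpoint. We prove this by a quantitative version of the convexity argument of Venkatraman \cite{Ve}; see also \cite{CF}. For the lower bounds we construct different signals on which BS returns exactly the same report, and embed them so that every run without a nearby endpoint repeats that report.

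Section \ref{sec:model} describes the model. Section \ref{sec:alg} defines the algorithms and states the results, and Section \ref{sec:conc} concludes. The proofs are in the Appendix.

\section{The model}\label{sec:model}

We observe
\[
y_t=f_t+z_t,\qquad 1\le t\le T,
\]
where $f$ is deterministic. Its change-points $\eta_1<\dots<\eta_N$ are the indices with $f_{\eta}\ne f_{\eta+1}$, and we put $\eta_0=0$ and $\eta_{N+1}=T$. We assume the following, for an integer $\delta\ge1$ and a number $\kappa>0$.
\begin{enumerate}[label=(A\arabic*)]
\item $\eta_{i+1}-\eta_i\ge\delta$ for $0\le i\le N$.
\item $|f_{\eta_i+1}-f_{\eta_i}|\ge\kappa$ for $1\le i\le N$.
\end{enumerate}
For a sequence $x$ and an interval $I=(s,e]$, we write $x(I)$ or $x(s,e]$ for $\sum_{t=s+1}^e x_t$, and $\bar x(I)$ for the mean. The noise enters the upper bounds only through the event
\[
\Omega=\bigl\{|z(s,e]|\le\lambda\sqrt{e-s}\ \text{ for all } 0\le s<e\le T\bigr\}.
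\]
This is the type of bound stated for transformed ACD durations in Proposition 1 of \cite{K}, with $\lambda$ of order $\sqrt{\log T}$. Our upper bounds apply wherever it holds. For the lower bounds we use the simplest noise.
\begin{enumerate}[label=(A\arabic*),start=3]
\item The $z_t$ are independent $N(0,1)$, $\lambda=3\sqrt{\log T}$, and $\kappa\in(0,1]$ is fixed.
\end{enumerate}
Under (A3), a union bound gives $\pr(\Omega^c)\le2T^{-5/2}$. Let $\mathcal F$ be the class of signals that satisfy (A1), (A2) and $\max_t|f_t|\le f^*$, where $f^*$ is a sufficiently large absolute constant.

An estimate $\hat\eta_1<\dots<\hat\eta_{\hat N}$ is called \emph{$\vep$-accurate} if $\hat N=N$ and $|\hat\eta_i-\eta_i|\le\vep$ for all $i$.

\section{The segmentation algorithm}\label{sec:alg}

\subsection{The Binary Segmentation algorithm}

On an interval $(s,e]$ define
\[
S(b)=y(s,b]-(b-s)\,\bar y(s,e],\qquad w(b)=\frac{(b-s)(e-b)}{e-s},\qquad
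\Y(b)=\frac{S(b)}{\sqrt{w(b)}},
\]
and let $\Y=\max_{s<b<e}|\Y(b)|$. If $\Y$ exceeds a threshold $\pi=\pi_T$, BS splits the interval at the smallest maximiser $b$ and continues on $(s,b]$ and $(b,e]$. Otherwise, or if $e-s=1$, it stops.

The intervals visited are the \emph{nodes} of the run, and those not split are its \emph{leaves}. The ballot is the set of split points, whose elements we call votes. The fit consists of the ballot and the function $\hat f$ that equals the mean of $y$ on each leaf. All runs use the same threshold, in a range of the same form as in \cite{K}.
\begin{enumerate}[label=(B\arabic*)]
\item $\kappa\le\lambda$ and $42\lambda\le\pi\le\kappa\sqrt\delta/30$.
\end{enumerate}

\subsection{Ensembles and two rules for combining them}

The \emph{random design} consists of $(0,T]$ and $M$ intervals $(s_m,e_m]$. Each of these is obtained by ordering two uniform points of $\{0,\dots,T\}$, all points being independent of each other and of the data. We include $(0,T]$ because a random interval contains a change-point at $\delta$ with probability at most $2\delta/T$.

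A \emph{rule} is any, possibly randomised, function of the intervals and their reports. It may use $T,\delta,\kappa,\lambda$ and $\pi$, but it has no other access to the data. We use two rules.

\medskip\noindent\textbf{The near-end rule (for ballots).}
Given a range $\rho$, keep a vote $b$ of run $m$ if $\min(b-s_m,e_m-b)\le\rho$. Sort the kept votes and start a new group at every gap longer than $\delta/2$. Report one vote from each group.

\medskip\noindent\textbf{The confirmation rule (for fits).}
Let $b$ be a vote of run $m$, and let $h\ge1$ be an integer with $(b-h,b+h]\subseteq(s_m,e_m]$. Call the open interval $(b-h,b+h)$ \emph{confirmed} if
\begin{equation}\label{eq:confirm}
\bigl|\hat f_m(b,b+h]-\hat f_m(b-h,b]\bigr|>3\pi\sqrt h .
\end{equation}
Go through all confirmed intervals in order of increasing length, and select each one that is disjoint from those already selected. Report the centres of the selected intervals.

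\medskip
A contrast of the form \eqref{eq:confirm} is used to post-process fitted signals in \cite{LSRT}, and taking the narrowest interval first is the principle of \cite{BCF}.

\subsection{Theoretical properties}

The results are expressed through two lengths,
\[
\ell_F=\frac{\kappa^2\delta^2}{\pi^2},\qquad
\ell_B(\vep)=\min\Bigl\{\ell_F,\ \delta\Bigl(\frac{\kappa^2\vep}{\lambda^2}\Bigr)^{1/4}\Bigr\}.
\]
Up to constants, $\ell_F$ is the distance from its endpoints within which a run detects change-points. Within distance $\ell_B(\vep)$, its votes also have error at most $\vep$.

\begin{theorem}\label{th:upper}
Assume (A1), (A2) and (B1), and use the random design.
\begin{enumerate}[label=(\roman*)]
\item The confirmation rule is $101\pi^2/\kappa^2$-accurate with probability at least
\[
1-\pr(\Omega^c)-T\exp\{-M\ell_F/(320T)\}.
\]
\item If $160^4\lambda^2/\kappa^2\le\vep\le\delta/5$, the near-end rule with $\rho=\ell_B(\vep)/80$ is $\vep$-accurate with probability at least
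\[
1-\pr(\Omega^c)-T\exp\{-M\ell_B(\vep)/(1280T)\}.
\]
\end{enumerate}
The same accuracies hold on $\Omega$ for deterministic designs with at most $1+80T/\ell_F$ and $1+320T/\ell_B(\vep)$ intervals, respectively.
\end{theorem}

Our main result is that these numbers of intervals cannot be reduced. In it, $\delta$, $\pi$, $\vep$ and $M$ may depend on $T$.

\begin{theorem}\label{th:lower}
Assume (A3) and (B1), and fix $\gamma\in(0,1)$. Consider one of the following tasks:
\begin{enumerate}[label=(\alph*)]
\item achieving $\hat N=N$ from fits, with $\ell=\ell_F$;
\item achieving $\hat N=N$ from ballots, with $\ell=\ell_B(\delta)$;
\item achieving $\vep$-accuracy from ballots, where $\lambda^2/\kappa^2\le\vep\le\delta/5$, with $\ell=\ell_B(\vep)$.
\end{enumerate}
Suppose that $\ell\le T^{1-\gamma}$. There is $c=c(\kappa,\gamma)>0$ such that every sequence of rules has
\[
\inf_{f\in\mathcal F}\pr_f(\text{success})\to0\qquad(T\to\infty)
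\]
in each of these cases:
\begin{enumerate}[label=(\roman*)]
\item the random design is used and $M\le c\,(T/\ell)\log T$;
\item any $M\le c\,T/\ell$ intervals are used, chosen independently of the data;
\item any $M\le T^{1-\gamma}/\ell$ intervals are used, each chosen after seeing the earlier reports.
\end{enumerate}
\end{theorem}

Where both theorems apply, the minimum number of random draws is of order $(T/\ell)\log T$. Taking $\pi$ of order $\sqrt{\log T}$ gives the table in the Introduction. The best deterministic design needs order $T/\ell$ intervals, so drawing them at random costs a factor $\log T$. Choosing them sequentially cannot save a power of $T$.

\subsection{Counting votes}

The near-end rule ignores how often a location is reported. The next result shows that this frequency can be misleading.

\begin{theorem}\label{th:votes}
Assume (A3) and let $\pi=C_1\sqrt{\log T}$ for a fixed $C_1\ge126$. Suppose that $\delta/\log T\to\infty$ and $\delta\le T^{4/5-\gamma}$ for some $\gamma>0$. Use the random design with any $M\to\infty$. There are signals in $\mathcal F$ with the following properties.
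\begin{enumerate}[label=(\roman*)]
\item With probability tending to one, there is a point $v$, more than $4\delta$ away from every change-point, that receives at least $M/5$ votes. It is reported by all but $o_p(M)$ of the runs whose intervals contain it.
\item Only $o_p(M)$ runs cast a vote within $\delta$ of $\eta_1$.
\end{enumerate}
\end{theorem}

EBS keeps the locations whose vote counts exceed some level. On these signals, with probability tending to one, every level either misses $\eta_1$ or keeps $v$. Post-processing that merges locations within distance $\delta$ does not help. Hence consistency of vote counting cannot be deduced from a partial-sum bound together with conditions (B1)--(B4) of \cite{K}. Our example has Gaussian noise; we do not construct one within the ACD model.

\subsection{Choice of threshold and parameters}

Both $\ell_F$ and $\ell_B(\vep)$ are non-increasing in $\pi$, so the smallest threshold allowed by (B1) is best. The confirmation rule has no parameter other than $\pi$. The near-end rule needs a range and a merging distance, and so requires lower bounds on $\delta$ and $\kappa$. Since BS computes the leaf means at little extra cost, the theory favours reporting fits. The numerical constants were chosen to keep the proofs short and are not practical recommendations.

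\section{Conclusion}\label{sec:conc}

A run of BS is reliable near either of its endpoints, and an ensemble succeeds once these regions cover the series. In the Gaussian model, and in the range of Theorem \ref{th:lower}, no rule can manage with fewer runs, because distant runs may all repeat the same mistake. We have not treated ensembles whose runs use different thresholds, and the lower bounds do not track the dependence on a vanishing jump size.

\appendix
\section{Proofs}

\subsection{A single split}

Fix an interval $(s,e]$ with $e-s\ge2$. Extend $w$ to real $x\in[s,e]$ and put $d(x)=\min(x-s,e-x)$. Both functions are $1$-Lipschitz, and $w\le d$. For integers $x\in[s,e]$ we have $|S(x)|\le\Y\sqrt{w(x)}$. We also have
\begin{equation}\label{eq:S}
S(b)=\frac{(e-b)\,y(s,b]-(b-s)\,y(b,e]}{e-s}=w(b)\{\bar y(s,b]-\bar y(b,e]\}.
\end{equation}
It follows that, on $\Omega$, the noise contributes at most $\sqrt2\lambda$ to $|\Y(b)|$.

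\begin{lemma}\label{l:chord}
Let $b$ maximise $|\Y(\cdot)|$. If $s\le a<b<c\le e$ are integers and $w\le W$ on $[a,c]$, then
\[
|\bar y(a,b]-\bar y(b,c]|\ge\frac{\Y\,(c-a)}{8W^{3/2}}.
\]
\end{lemma}

\begin{proof}
Put $\omega=\sqrt w$. After a change of sign we may assume $S(b)=\Y\omega(b)$. For a function $G$ write
\[
\Delta G=G(b)-\frac{(c-b)G(a)+(b-a)G(c)}{c-a}.
\]
Since $S\le\Y\omega$ at $a$ and at $c$, we have $\Delta S\ge\Y\Delta\omega$. Differentiation gives $\omega''=-1/(4\omega^3)$. Thus $\omega(x)+x^2/(8W^{3/2})$ is concave on $[a,c]$, and $\Delta\omega\ge(b-a)(c-b)/(8W^{3/2})$. Finally,
\[
\Delta S=\frac{(b-a)(c-b)}{c-a}\{\bar y(a,b]-\bar y(b,c]\}.\qedhere
\]
\end{proof}

In the next two lemmas we assume (A1), (A2), $\pi\ge42\lambda$, and that $\Omega$ holds.

\begin{lemma}\label{l:detect}
Every change-point $\eta\in(s,e)$ satisfies
\[
\kappa\min\{d(\eta),\delta\}\le6\max(\Y,\pi)\sqrt{d(\eta)}.
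\]
\end{lemma}

\begin{proof}
Let $k=\min\{d(\eta),\delta\}$. The signal is constant on $(\eta-k,\eta]$ and on $(\eta,\eta+k]$, and $w\le2d(\eta)$ on $[\eta-k,\eta+k]$. Hence
\[
\kappa k-2\lambda\sqrt k\le|2S(\eta)-S(\eta-k)-S(\eta+k)|\le4\Y\sqrt{2d(\eta)}.
\]
Now use $k\le d(\eta)$ and $4\sqrt2+2/42<6$.
\end{proof}

\begin{lemma}\label{l:locate}
Suppose that $(s,e]$ is split at $b$, and put $Q=\max\{1,d(b)/\delta\}$. Then there is a change-point at distance less than $d(b)/2$ from $b$. Let $\eta$ be a nearest one. If $b\ne\eta$, there is an interval $I\subseteq(s,e]$ with an endpoint at $\eta$ such that
\[
|I|\ge|b-\eta|\qquad\text{and}\qquad|\bar z(I)|\ge\frac{\kappa}{6000\,Q^2}.
\]
In particular, $|b-\eta|\le6000^2Q^4\lambda^2/\kappa^2$.
\end{lemma}

\begin{proof}
Write $d=d(b)$ and let $r$ be the distance from $b$ to the set of change-points. Suppose that $r\ge d/2$, and put $j=\lceil d/2\rceil$. Then $f$ is constant on $(b-j,b+j]$, and $w\le3j$ on $[b-j,b+j]$. Lemma \ref{l:chord} gives
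\[
\frac{2\lambda}{\sqrt j}\ge\frac{2j\,\Y}{8(3j)^{3/2}},
\]
so $\Y<42\lambda\le\pi$, a contradiction. Hence $r<d/2$.

Suppose that $r\ge1$ and, by symmetry, that $\eta=b-r$. Put $k=\min(d/2,\delta)$, so that $k\ge d/(2Q)$. Since $d/2<d(\eta)<3d/2$, Lemma \ref{l:detect} gives $\Y\ge\kappa k/(8\sqrt d)$.

Let $r'=\max(r,\lceil k/2\rceil)$ and $c=b+r'$. Then $r'\le d$, so $c\le e$ and $w\le2d$ on $[\eta,c]$. Any change-point after $\eta$ lies at least $\max(r,\delta-r)\ge\max(r,\delta/2)$ to the right of $b$. Thus $f$ is constant on $(\eta,c]$, and Lemma \ref{l:chord} gives
\[
|\bar z(\eta,b]-\bar z(b,c]|\ge\frac{\kappa k}{8\sqrt d}\cdot\frac{k/2}{8(2d)^{3/2}}\ge\frac{\kappa}{1500\,Q^2}.
\]
The left side equals $(1+r/r')\,|\bar z(\eta,b]-\bar z(\eta,c]|$, and $r\le r'$. So one of $(\eta,b]$ and $(\eta,c]$ can be taken as $I$. The last claim follows from $|\bar z(I)|\le\lambda/\sqrt r$.
\end{proof}

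\subsection{Proof of Theorem \ref{th:upper}}

Let $\ell_0=\ell_F/40$ in (i) and $\ell_0=\ell_B(\vep)/160$ in (ii). In both cases $\delta\le\ell_0<\ell_F/36$. Say that a run on $(s,e]$ \emph{covers} $\eta$ if
\[
\delta/2\le\min(\eta-s,e-\eta)\le\ell_0.
\]

\emph{Coverage.} The run on $(0,T]$ covers every change-point within $\ell_0$ of $0$ or $T$. Take any other change-point, and assume by symmetry that $\ell_0<\eta\le T/2$. There are at least $\ell_0/2$ integers in $[\eta-\ell_0,\eta-\delta/2]$ and at least $(T+1)/4$ in $[\eta+\delta/2,T]$. So one draw covers $\eta$ with probability at least $\ell_0/(8T)$. All change-points are covered with probability at least $1-T\exp\{-M\ell_0/(8T)\}$.

The deterministic intervals $(j\lceil\ell_0/2\rceil,T]$, $j\ge0$, also cover all change-points, and at most $1+2T/\ell_0$ of them are non-empty. From now on assume that $\Omega$ holds and all change-points are covered.

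\emph{A run that covers $\eta$ has a vote within $36\pi^2/\kappa^2$ of it.} If $\eta$ is not itself a vote, it lies inside a leaf, where $d(\eta)\le\ell_0<\ell_F/36$. By Lemma \ref{l:detect}, $d(\eta)>\delta$ would imply $d(\eta)\ge\ell_F/36$. Hence $d(\eta)\le\delta$, and the same lemma gives $d(\eta)\le36\pi^2/\kappa^2<\delta/2$. The nearer endpoint of the leaf is therefore a vote, since it is too close to $\eta$ to be an endpoint of the run.

\emph{Part (i).} Let $b$ be a vote of run $m$. The interval $(b,b+h]$ consists of whole leaves and at most one initial piece of a leaf. On a whole leaf, $\hat f_m$ and $y$ have the same sum. On the initial piece, their sums differ by the value $|S(b+h)|\le\pi\sqrt h$ computed on that leaf. The same holds to the left of $b$. Hence the left side of \eqref{eq:confirm} is within $2(\pi+\lambda)\sqrt h<3\pi\sqrt h$ of
\[
|f(b,b+h]-f(b-h,b]|.
\]
So every confirmed interval contains a change-point, and $\hat N\le N$.

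Put $h_0=\lceil100\pi^2/\kappa^2\rceil$. By (B1), $h_0\le101\pi^2/\kappa^2<\delta/8$. Given $\eta$, take a vote $b$ within $36\pi^2/\kappa^2$ of it from a run that covers it. Then $(b-h_0,b+h_0)$ lies within that run and contains $\eta$ and no other change-point. Its signal contrast is at least $0.64\kappa h_0\ge6.4\pi\sqrt{h_0}$, so it is confirmed.

This interval meets a selected interval of half-length at most $h_0$, possibly itself. Since $4h_0<\delta$, the selected interval contains $\eta$ and no other change-point. Thus $\hat N=N$ and all errors are below $h_0$.

\emph{Part (ii).} A kept vote is at most $\rho=2\ell_0$ from an endpoint of the node that it splits. Lemma \ref{l:locate} applies with $Q\le(\kappa^2\vep/\lambda^2)^{1/4}/80$. As $6000^2<80^4$, every kept vote is within $\vep$ of a change-point.

For each $\eta$, the vote found above is kept. It is within $\delta/2$ of $\eta$, so the change-point within $\vep$ of it is $\eta$. Kept votes near the same change-point are at most $2\vep<\delta/2$ apart, and those near different change-points are at least $\delta-2\vep>\delta/2$ apart. So there is exactly one group for each change-point. \qed

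\subsection{Different signals with the same report}

We now work under the assumptions of Theorem \ref{th:lower}, with $T$ large. Constants $c$ and $C$ may depend on $\kappa$ and $\gamma$. Since $\kappa\le1$, condition (B1) gives $\lambda^2\le\pi^2\le\delta$.

\emph{Parameters.} Put $K=2\cdot10^8$ and $\tau=\gamma/3600$. In tasks (a) and (b) let $n=\delta$. In task (c) let $n=\lceil3\vep\rceil$ if this is at most $\pi^2/(300K^2)$, and call this the \emph{short case}. Otherwise let $n=\max(\lceil3\vep\rceil,\lceil\pi^2\rceil)$. Thus $\lambda^2\le n\le\delta$ always, $n\ge\pi^2$ outside the short case, and $3\vep\le n\le C\vep$ in task (c). Define
\[
\theta=\frac{\tau\lambda}{\sqrt n}\le1,\qquad
L_1=2\Bigl\lceil\frac{10K^2\delta^2}{\pi^2}\Bigr\rceil,\qquad
L_2=2\Bigl\lceil B\delta\Bigl(\frac n{\lambda^2}\Bigr)^{1/4}\Bigr\rceil .
\]
Let $L=L_1$ in task (a), and $L=\min(L_1,L_2)$ otherwise. For a sufficiently large $B=B(\gamma)$ we have $100\delta\le L\le C\ell$ and, when $L<L_1$,
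\begin{equation}\label{eq:L}
\frac{\lambda}{\sqrt L}\le\theta,\qquad\frac{5200K\delta^2}{L^2}<\theta,\qquad L\le\frac{22K^2\delta^2}{\pi^2}.
\end{equation}

\emph{Patterns.} In this subsection the data are $y=g+z$ on one \emph{block} $(0,L]$, and $\Omega$ refers to that block. Let $o=L/2$, and call $[o-20\delta,o+20\delta]$ the \emph{window}. For the interval $(0,L]$ we have $w\ge L/5$ on the window. Put
\[
O=\{o\pm10\delta,\ o\pm20\delta\},\quad
\mathcal U=\{o-3n,\dots,o-2n-1\},\quad
\mathcal V=\{o+2n+1,\dots,o+3n\}.
\]
For $u\in\mathcal U$ and $v\in\mathcal V$ define the following patterns $g$, which are zero where not specified.
\begin{itemize}
\item $g^{\circ}$ equals $K$ on $(o-\delta,o]$ and $-K$ on $(o,o+\delta]$.
\item $g^u$ equals $2K$, $K$ and $-3\theta$ on $(o-20\delta,o-10\delta]$, $(o-10\delta,u]$ and $(u,o+10\delta]$. On $(o+10\delta,o+20\delta]$ it equals the constant that makes its sum zero, which lies in $[-3K,-2K]$. Its change-points are $O\cup\{u\}$.
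\item $\tilde g^v$ is the time reversal of $g^{L-v}$. Its change-points are $O\cup\{v\}$.
\item For $n=\delta$ only, $g^{u,v}$ equals $3K$, $2K$, $K$ and $-K$ on $(o-20\delta,o-10\delta]$, $(o-10\delta,u]$, $(u,v]$ and $(v,o+10\delta]$. On $(o+10\delta,o+20\delta]$ it equals the constant that makes its sum zero, which lies in $[-5K,-4K]$. Its change-points are $O\cup\{u,v\}$.
\end{itemize}
Every pattern sums to zero, is bounded by $5K$, and has jumps of at least $K$ with spacing at least $\delta$. Call the block \emph{quiet} if
\[
|\bar y(0,b]-\bar y(b,L]|\le11K\qquad\text{for all }0<b<L.
\]

\begin{lemma}\label{l:block}
Let $D$ be the ballot of BS on $(0,L]$.
\begin{enumerate}[label=(\roman*)]
\item If $L=L_1$ and $g\in\{0,g^\circ\}$, then $\pr(\text{quiet},\ D=\emptyset)\ge1/2$.
\item If $L<L_1$, $n=\delta$ and $g=g^{u,v}$, then $\pr(\text{quiet},\ D=O\cup\{u,v\})\ge1/2$.
\item If $L<L_1$ and $g=g^u$, then for every $v\in\mathcal V$,
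\[
\pr(\text{quiet},\ D=D_{u,v})\ge\frac{T^{-\gamma/4}}{20n},
\]
where $D_{u,v}=O\cup\{v\}$ in the short case and $D_{u,v}=O\cup\{u,v\}$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_1$ be the event that $|\bar z(I)|\le4$ for every interval $I$ of length at most $n$ with an endpoint at $0$, at $L$, or at a change-point of $g$. Then
\[
\pr(E_1^c)\le28\sum_{x\ge1}e^{-8x}<0.01.
\]
On $E_1\cap\Omega$ the bound $|\bar z(I)|\le4$ holds for such intervals of every length, because $n\ge\lambda^2$. In particular, the block is then quiet.

In (i), the partial sums of $g$ are at most $K\delta$ in absolute value and vanish outside the window. On $\Omega$ we get $\Y\le K\delta\sqrt{5/L}+\sqrt2\lambda<\pi$, which proves (i).

For (ii) and (iii), work on $E_1\cap\Omega$, and suppose for now that every $b$ in the window satisfies
\begin{equation}\label{eq:peak}
y(b,v]\ge2\theta(v-b)\ \text{ if }b<v,\qquad y(v,b]\le-2\theta(b-v)\ \text{ if }b>v.
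\end{equation}

\emph{Step 1: the first split is at $v$.} We have $20K\delta\le g(0,v]\le51K\delta$. By \eqref{eq:L}, the noise contributes at most $\lambda\sqrt{L/2}\le K\delta$ to $|S(v)|$. Hence $19K\delta\le S(v)\le52K\delta$, and $\Y(v)\ge38K\delta/\sqrt L>\pi$.

The partial sums of $g$ are non-negative and vanish outside the window. So $\Y(b)\ge-\sqrt2\lambda$ for all $b$, and $\Y(b)\le\sqrt2\lambda$ outside the window.

In the window, \eqref{eq:peak} and $|\bar y(0,L]|\le\lambda/\sqrt L\le\theta$ give $S(b)\le S(v)-\theta|b-v|$. There we also have $|w'|\le40\delta/L$. So, with $\omega=\sqrt w$,
\[
\Y(v)\,|\omega'|\le52K\delta\cdot\frac{40\delta/L}{2L/5}=\frac{5200K\delta^2}{L^2}<\theta .
\]
Thus $S(b)<\Y(v)\omega(b)$ for $b\ne v$ in the window, and $v$ is the unique maximiser.

\emph{Step 2: all later splits are at change-points.} Every later node has an endpoint in the window, as long as the earlier splits lie in $O\cup\{u,v\}$. So $d(\eta)\le40\delta$ for each change-point $\eta$ inside it. Suppose that the node is split at $b$, and apply Lemma \ref{l:locate} with $K$ in place of $\kappa$. We get $d(b)<2d(\eta)\le80\delta$. If $b\ne\eta$, some interval with an endpoint at $\eta$ has $|\bar z(I)|\ge K/(6000\cdot80^2)>4$, which is excluded. By induction, all later splits are at change-points.

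\emph{Step 3: the ballot.} If a change-point lies inside a leaf and $\pi^2\le d(\eta)\le40\delta$, Lemma \ref{l:detect} gives $K\le240$, which is false. Each point of $O$ is at least $\delta\ge\pi^2$ from every other point of $\{0,L,u,v\}\cup O$. So all points of $O$ are votes. Outside the short case $v-u>n\ge\pi^2$, so $u$ is a vote too.

In the short case, every node after the first that has $u$ inside it ends at $v$. By \eqref{eq:S}, on such a node $|\Y(u)|\le7K\sqrt{6n}<\pi$. So $u$ is not a vote. In all cases the ballot is as stated.

\emph{Step 4: the probability of \eqref{eq:peak}.} For $g^{u,v}$, the pattern is at least $K$ on $(o-20\delta,v]$ and at most $-K$ on $(v,o+20\delta]$. As $v$ is a change-point, \eqref{eq:peak} holds on $E_1\cap\Omega$. This proves (ii).

For $g^u$, define
\begin{align*}
E_2&=\{z(v-x,v]\ge40\theta x\ \text{ and }\ z(v,v+x]\le-40\theta x\ \text{ for }1\le x\le n\},\\
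E_3&=\{z(v-n-x,v-n]\ge-\theta(n+x)\ \text{ and }\ z(v+n,v+n+x]\le\theta(n+x)\ \text{ for }x\ge1\},
\end{align*}
where only intervals within the block are considered. Since $v-u\le6n$, on $E_2\cap E_3$ we have $z(b,v]\ge5\theta(v-b)$ for $u\le b<v$, and $z(v,b]\le\theta(b-v)$ for $b>v$. This gives \eqref{eq:peak} for $u\le b\le o+10\delta$. On $E_1\cap\Omega$ it extends to the rest of the window, where the pattern is at least $K$ on the left and at most $-2K$ on the right.

Let $X$ be a random walk with standard Gaussian steps. The maximal inequality for the martingale $\exp(2\theta X_x-2\theta^2x)$ gives $\pr(E_3^c)\le2e^{-2\theta^2n}=2e^{-2\tau^2\lambda^2}\to0$. So $\pr(E_1\cap E_3)\ge1/2$.

Sparre Andersen's formula \cite[Chapter XII]{Fe} states that $\pr(X_1>0,\dots,X_n>0)=\binom{2n}{n}4^{-n}$, and this is at least $1/(2\sqrt n)$. With $\mu=40\theta$, a change of measure gives
\begin{align*}
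\pr(X_x\ge\mu x,\ 1\le x\le n)
&=\E\bigl[e^{-\mu X_n-\mu^2n/2};\ X_1,\dots,X_n\ge0\bigr]\\
&\ge e^{-\mu\lambda\sqrt n-\mu^2n/2}\Bigl(\frac1{2\sqrt n}-e^{-\lambda^2/2}\Bigr)
\ge\frac{e^{-50\tau\lambda^2}}{3\sqrt n}.
\end{align*}
The two halves of $E_2$ are independent, so $\pr(E_2)\ge T^{-\gamma/4}/(9n)$.

The event $E_2$ depends only on the noise in $(v-n,v+n]$, and $E_1\cap E_3$ depends only on the noise outside it. Hence
\[
\pr(E_1\cap E_2\cap E_3\cap\Omega)\ge\frac{T^{-\gamma/4}}{18n}-2T^{-5/2}\ge\frac{T^{-\gamma/4}}{20n}.\qedhere
\]
\end{proof}

Ties between CUSUM values have probability zero, so BS commutes with time reversal almost surely. Outside the short case, the bound in (iii) therefore also holds for $g=\tilde g^v$ and every $u\in\mathcal U$.

We now choose a set $\mathcal D$ of ballots and, for each $D\in\mathcal D$, two patterns $g_0(D)$ and $g_1(D)$. In the table, $u$ ranges over $\mathcal U$ and $v$ over $\mathcal V$.
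\begin{center}
\begin{tabular}{llll}
\hline
Situation & $D$ & $g_0(D)$ & $g_1(D)$\\
\hline
$L=L_1$ & $\emptyset$ & $0$ & $g^\circ$\\
$L<L_1$, task (b) & $O\cup\{u,v\}$ & $g^u$ & $g^{u,v}$\\
$L<L_1$, task (c), not short & $O\cup\{u,v\}$ & $g^u$ & $\tilde g^v$\\
$L<L_1$, task (c), short & $O\cup\{v\}$ & $g^{o-3n}$ & $g^{o-2n-1}$\\
\hline
\end{tabular}
\end{center}
For $\sigma\in\{0,1\}$, let $\nu_\sigma$ be the uniform law on the set $\{g_\sigma(D):D\in\mathcal D\}$. If $g$ is drawn from $\nu_\sigma$, Lemma \ref{l:block} gives, for every $D\in\mathcal D$,
\begin{equation}\label{eq:overlap}
p_\sigma(D):=\pr\{g=g_\sigma(D),\ \text{the block is quiet, and its ballot is }D\}\ \ge\ p:=\frac{T^{-\gamma/4}}{20|\mathcal D|}.
\end{equation}
In tasks (a) and (b), the numbers of change-points of $g_1(D)$ and $g_0(D)$ differ by a fixed positive integer. In task (c), one of the two patterns has a change-point more than $2\vep$ away from both ends of the block and from all change-points of the other.

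\subsection{Isolating the blocks}

Let $J=\lfloor T/(3L)\rfloor$, so that $J\ge cT/\ell\ge cT^\gamma$. Divide $(0,3JL]$ into $3J$ blocks of length $L$, grouped into $J$ consecutive \emph{triples}. Put $A=10^9K$. Let the signal equal $A$ and $-A$ on alternate blocks, continue its last value up to $T$, and add a pattern (possibly $0$) to the middle block of each triple.

Every such signal belongs to $\mathcal F$ if $f^*\ge2A$. It also satisfies $|f(I)|\le5AL$ for every interval $I$. Adding a constant to a block changes neither its ballot nor whether it is quiet.

\begin{lemma}\label{l:wall}
Suppose that $\Omega$ holds and that the three blocks of some triple are quiet. Then every run whose interval contains the triple has the middle block as a node. No earlier node containing that block has a maximiser strictly inside it.
\end{lemma}

\begin{proof}
First let $(s,e]$ be any interval that contains two adjacent blocks. Its first two complete blocks lie in $(s,s+3L]$, and their sums differ by at least $2AL-2\lambda\sqrt L\ge AL$. This difference is a second difference of $S$, so it is at most $4\Y\sqrt{3L}$. Hence $\Y\ge A\sqrt L/7>\pi$.

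Let $b$ be a maximiser. By \eqref{eq:S},
\[
\Y\sqrt{w(b)}\le5AL+\sqrt2\lambda\sqrt{w(b)}.
\]
Since $\sqrt2\lambda\le\Y/2$, we obtain $w(b)\le4900L$. Suppose that $b$ lies strictly inside a block $(a,c]\subseteq(s,e]$. Then $w\le4901L$ on $[a,c]$, and Lemma \ref{l:chord} gives
\[
|\bar y(a,b]-\bar y(b,c]|\ge\frac{A}{56\cdot4901^{3/2}}>11K.
\]
So that block is not quiet.

Now follow the nodes that contain the middle block. The first has no endpoint strictly inside any of the three blocks. If a node with this property differs from the middle block, it contains two adjacent blocks. It is therefore split, and no maximiser lies strictly inside any of the three blocks. So one of its children contains the middle block and has the same property. The process ends at the middle block.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Independently for each triple, toss a fair coin $\sigma$ and draw the middle pattern from $\nu_\sigma$. It suffices to show that the success probability under this prior tends to zero.

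\emph{Masking.} Suppose that both outer blocks of a triple are quiet and that the event in \eqref{eq:overlap} occurs in its middle block for some $D\in\mathcal D$. In that case declare the triple \emph{masked} with probability $p/p_\sigma(D)$, using fresh randomness.

The event in \eqref{eq:overlap} depends only on the pattern and the centred noise of the middle block. For Gaussian noise these are independent of the sum of the block, because every pattern sums to zero. Condition on $\sigma$, on that sum and on the data in the outer blocks. If the outer blocks are quiet, the triple is then masked with ballot $D$ with probability exactly $p$, whatever the value of $\sigma$.

An outer block is quiet with probability at least $0.9$, by the first paragraph of the proof of Lemma \ref{l:block}. So triples are masked independently, each with probability $q\ge T^{-\gamma/4}/40$.

\emph{Extra information.} Tell the rule which triples are masked. For a masked triple, reveal the data in the outer blocks and the sum and ballot of the middle block. Everywhere else, reveal the data and the signal. Given this information, the masked triples are independent and their coins are fair.

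Whenever an interval of the design has an endpoint strictly inside a masked triple, \emph{open} that triple by revealing its data and signal. Each interval opens at most two triples.

\emph{The reports can be computed from this information.} Work on $\Omega$ and consider one run. Each unopened masked triple is either disjoint from its interval or contained in it. In the second case Lemma \ref{l:wall} applies. The run can therefore be reproduced by maximising only over points that are not strictly inside the middle block of such a triple, and inserting the known ballot when that block becomes a node. The CUSUM values required depend on these blocks only through their sums. In task (a) such a block is a leaf with known mean, so the fit is reproduced as well.

Apply the rule to the reports computed in this way, whether or not $\Omega$ holds. This changes its success probability by at most $\pr(\Omega^c)$.

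\emph{The remaining uncertainty.} Let $Z$ be the number of masked triples that are never opened. Each decision to open a triple depends only on information already revealed and on independent randomness. So, given everything revealed, the $Z$ remaining coins are independent and fair, and they determine the signal.

In tasks (a) and (b), $N$ is a known number plus a fixed positive multiple of a $\mathrm{Binomial}(Z,1/2)$ variable. In task (c), an estimate is $\vep$-accurate for at most one of the $2^Z$ coin vectors. For $Z\ge1$, the conditional success probability is thus at most $Z^{-1/2}$. It remains to show that $Z\to\infty$ in probability.

In case (i), take $c$ so small that $M\le(J\log J)/5$. A given triple has no endpoint strictly inside it with probability at least $(1-1/J)^{2M}\ge J^{-1/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, at least $\sqrt J/2$ of them occur with probability tending to one. Masking is independent of the design and $q\sqrt J\to\infty$, so $Z\to\infty$.

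In case (ii), take $c$ so small that $M\le J/4$. At least $J/2$ triples have no endpoint strictly inside them, and the same argument applies.

In case (iii), at least $qJ/2\ge cT^{1-\gamma/4}/\ell$ triples are masked with probability tending to one. At most $2T^{1-\gamma}/\ell$ are opened, so again $Z\to\infty$. \qed

\subsection{Proof of Theorem \ref{th:votes}}

Condition (B1) holds for large $T$. Use the construction for task (b). Here $L_2/L_1\to0$, so $L=L_2\le C\delta^{5/4}\le CT^{1-\gamma}$. Put the same pattern $g^u$ in every middle block.

Sum Lemma \ref{l:block}(iii) over $v$. It follows that each triple, independently and with probability at least $T^{-\gamma/4}/40$, has three quiet blocks and a vote $v\in\mathcal V$ in the ballot of its middle block. There are at least $cT^\gamma$ triples in $(T/3,2T/3]$. With probability tending to one, some of them has this property; take the first. Its point $v$ is more than $4\delta$ from every change-point.

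On $\Omega$, Lemma \ref{l:wall} shows that every run containing this triple votes for $v$. The choice of triple is independent of the design. A random interval contains $(T/3,2T/3]$ with probability tending to $2/9>1/5$, and has an endpoint in the triple with probability $O(L/T)=o(1)$. This proves (i).

Finally, $\eta_1=L$. A run can vote within $\delta$ of it only if it starts before $L+\delta$, which has probability $O(L/T)$ for each draw. Markov's inequality gives (ii). \qed

\begin{thebibliography}{99}

\bibitem{BCF} Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. \emph{J. R. Stat. Soc. B} 81, 649--672.

\bibitem{CF} Cho, H. and Fryzlewicz, P. (2015). Corrections on ``Multiple change-point detection for high-dimensional time series via Sparsified Binary Segmentation''. Online note.

\bibitem{ER} Engle, R. F. and Russell, J. R. (1998). Autoregressive conditional duration: a new model for irregularly spaced transaction data. \emph{Econometrica} 66, 1127--1162.

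\bibitem{Fe} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem{F} Fryzlewicz, P. (2014). Wild binary segmentation for multiple change-point detection. \emph{Ann. Statist.} 42, 2243--2281.

\bibitem{FS} Fryzlewicz, P. and Subba Rao, S. (2014). Multiple-change-point detection for auto-regressive conditional heteroscedastic processes. \emph{J. R. Stat. Soc. B} 76, 903--924.

\bibitem{K} Korkas, K. K. (2020). Ensemble Binary Segmentation for irregularly spaced data with change-points. arXiv:2003.03649.

\bibitem{KBLM} Kov\'acs, S., B\"uhlmann, P., Li, H. and Munk, A. (2023). Seeded binary segmentation: a general methodology for fast and optimal changepoint detection. \emph{Biometrika} 110, 249--256.

\bibitem{LSRT} Lin, K., Sharpnack, J., Rinaldo, A. and Tibshirani, R. J. (2016). Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates. Preprint.

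\bibitem{PMHL} Prabashwara, A., Men\'endez, P., Hodgkinson, L. and Lee, S. (2026). SCAN: sequentially detecting change-points via adaptive nonparametric inference. arXiv:2608.28110.

\bibitem{Ve} Venkatraman, E. S. (1992). \emph{Consistency Results in Multiple Change-Point Problems}. PhD thesis, Stanford University.

\bibitem{Vo} Vostrikova, L. (1981). Detecting ``disorder'' in multidimensional random processes. \emph{Soviet Math. Dokl.} 24, 55--59.

\bibitem{WYR} Wang, D., Yu, Y. and Rinaldo, A. (2020). Univariate mean change point detection: penalization, CUSUM and optimality. \emph{Electron. J. Stat.} 14, 1917--1961.

\end{thebibliography}

\end{document}
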